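# The Cost of Real Zero Homotopies for Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program can be solved by deforming a ball into its feasible set and following the optimal point. For semidefinite and hyperbolic programs, Klingler and Netzer build such a deformation from a linear smoothing operator on real zero polynomials. They leave its runtime open and ask whether other homotopies do better.

We construct linear programs of polynomial bit size on which their path oscillates exponentially often, for every admissible choice of the smoothing parameters. We then allow any coordinate-free operator of degree $r$ that preserves the real zero property and never shrinks the feasible set. Cost is measured by the size of a piecewise polynomial curve that stays within $\varepsilon$ of the path until accuracy $\varepsilon$ is reached. For fixed $r$, and for programs in the unit ball whose degree and asymmetry are polylogarithmic and whose inverse inradius is polynomial in $1/\varepsilon$, the best possible worst-case cost is $\varepsilon^{-1/(3r-1)+o(1)}$.

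## 1 Introduction

Interior point methods solve linear, semidefinite and hyperbolic programs in a number of iterations that is logarithmic in the inverse accuracy [11, 15]. Klingler and Netzer [13] proposed an alternative that needs no barrier function. They intersect a growing ball with a shrinking copy of the feasible set, round off the corners with a smoothing operator going back to Nuij [16], and follow the optimal point by solving a differential equation. Their paper closes with several questions. Two of them concern the runtime of the method and the existence of more efficient homotopies.

In this paper, we answer both for algorithms that follow the path closely, and for all homotopies obtained by exchanging the smoothing operator for another coordinate-free one. The answer rests on the following principle:

> *A smoothing operator of degree $r$ reacts to constraints on only $r$ scales of slack. On a scale that it misses, the path can be made to walk through a deformed cube.*

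**Related work.** Exponential lower bounds for interior point methods use exponentially many constraints [6] or coefficients of exponential bit size [1, 3]. Our instances have polynomial size. Counting the pieces of a curve near the path is in the spirit of [1] and of straight line complexity [2]. Our cube is a variant of Goldfarb's [10], which Gärtner, Jaggi and Maria [9] used to obtain long regularization paths.

The closest upper bound is due to den Hertog, Roos and Terlaky [5], whose iteration bounds for inverse barriers grow as a power of $1/\varepsilon$. Other trajectories based on derivatives of hyperbolic polynomials are studied in [17, 19]. Replacing a logarithm by a short sum of resolvents is a known idea [7], and our local estimates follow the theory of self-concordance [15]. We also use the barrier functions of Marcus, Spielman and Srivastava [14] and the probabilistic reading of stable polynomials from [4]. We know of no earlier runtime bound for the homotopy of [13].

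**Main contributions.** We define smoothing rules of order $r$ and the cost of following the resulting path to accuracy $\varepsilon$. The operators of [13] have order one. We prove the following.

1. There is a linear program with $n+2$ variables, $12n+2$ constraints and $O(n)$-bit coefficients on which the path of [13] crosses a fixed hyperplane at least $2^{n-3}$ times. This holds for large $n$ and all smoothing parameters for which the method is defined (Corollary 14).
2. For fixed $r$, a single linear program of polylogarithmic size in $1/\varepsilon$ forces cost $\varepsilon^{-1/(3r-1)+o(1)}$ on every homotopy of order $r$, even one tailored to that program (Theorem 13).
3. An explicit homotopy of order $r$ attains this exponent on all hyperbolic programs contained in the unit ball. The remaining factors are polynomial in $r$, the degree and the asymmetry, and polylogarithmic in the inradius and in $\varepsilon$ (Theorem 16).

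On programs of this kind, with polylogarithmic degree and asymmetry and polynomial inverse inradius, it follows that polylogarithmic cost is possible exactly when $r=\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$.

**Overview.** Section 2 defines the homotopies and their cost. Section 3 proves two estimates for normal vectors of symmetric stable polynomials. Section 4 derives the lower bounds, and Section 5 the matching upper bound. Section 6 lists open questions.

## 2 Real Zero Homotopies and Their Cost

### 2.1 Smoothing Rules

A polynomial $p$ on $\mathbb R^N$ with $p(0)>0$ is a *real zero polynomial* if it has only real roots on each line through the origin. If $\deg p\le D$, we can write
$$p(\zeta x)=p(0)\prod_{j=1}^D\bigl(1-\zeta\lambda_j(x)\bigr)$$
with real *eigenvalues* $\lambda_j(x)$. The *rigidly convex set* $\mathcal R(p)=\{x:\lambda_{\max}(x)\le1\}$ is closed and convex [8]. The polynomial $p$ is positive in its interior and zero on its boundary.

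**Definition 1 (Smoothing rule).** A *rule of order $r$* is a symmetric real zero polynomial $Q(\lambda_1,\dots,\lambda_D)$, of degree at most $r$ in each variable, with $(-\infty,1]^D\subseteq\mathcal R(Q)$. It acts on real zero polynomials of degree at most $D$ by
$$Q[p](x)=Q(\lambda_1(x),\dots,\lambda_D(x)).$$

Then $Q[p]$ is a real zero polynomial of degree at most $rD$, and
$$\mathcal R(Q[p])=\{x:\lambda(x)\in\mathcal R(Q)\}\supseteq\mathcal R(p).$$

**Remark 2.** Let $\mathcal T$ be an operator on real zero polynomials of degree at most $D$, in any number of variables and normalized by $p(0)=1$. Suppose that $\mathcal T$ commutes with linear substitutions, has degree at most $r$ in the coefficients, preserves the real zero property, and never shrinks $\mathcal R(p)$. Restricting to the line through $x$ shows that $\mathcal T$ is given by the rule $Q=\mathcal T[\prod_j(1-\lambda_j)]$, which has order $r$.

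In particular, the operators $\mathcal F_\eta^k$ of [13] are rules of order one, for all $\eta\ge0$ and all $k$. They act on the homogenization as $(1+\eta x_0\partial_{x_0})^k$ and preserve the real zero property [13, 16]. The corresponding $Q$ is a nonnegative combination of elementary symmetric polynomials in the $1-\lambda_j$, so it is positive on $(-\infty,1)^D$.

### 2.2 Problem Statement

We maximize a linear function $f\ne0$ over a bounded set $P=\mathcal R(p_1)$, where $\deg p_1=d$. The optimal value is $f^*$. The unit ball is $B=\mathcal R(p_0)$ with $p_0=1-\|x\|^2$. As in [13], put
$$\hat p_t(x)=p_0((1-t)x)\,p_1(tx),\qquad D=d+2.$$

**Definition 3 (Homotopy of order $r$).** A *homotopy of order $r$* consists of rules $Q_t$ of order $r$, for $t\in[0,1)$, and a continuous path $a_t$. With $p_t=Q_t[\hat p_t]$, we require that $a_t$ maximizes $f$ on $C_t=\mathcal R(p_t)$ and that $\nabla p_t(a_t)\neq0$.

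The rules may depend on $t$, $p_1$ and $f$ in any way. The method of [13] is the case $Q_t=\mathcal F^k_{\eta(t)}$. The set $C_0$ is rotation invariant, so $a_0$ is always a positive multiple of $\nabla f$.

**Definition 4 (Cost).** The *size* of a piecewise polynomial curve is the sum of $1+\text{degree}$ over its pieces. A time $t^*$ is *$\varepsilon$-final* if the positive multiple of $a_{t^*}$ on $\partial P$ has value at least $(1-\varepsilon)f^*$. The *$\varepsilon$-cost* of a homotopy is the least size of a curve that stays within distance $\varepsilon$ of $a_t$ from time $0$ to some $\varepsilon$-final time. Any continuous increasing change of the time variable is allowed.

An integrator that takes $M$ steps, with interpolants of degree $\nu$ and error at most $\varepsilon$, produces a curve of size $M(\nu+1)$. Thus the cost bounds the work of such integrators from below.

## 3 Normal Vectors of Symmetric Stable Polynomials

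For a linear program, the Lagrange multipliers at $a_t$ form a normal vector of $\mathcal R(Q_t)$. This section restricts what such vectors can look like:

- Section 3.1 collects facts on stable polynomials.
- Section 3.2 bounds the entries of a normal vector in terms of $r$ scales.
- Section 3.3 gives a stronger bound for differences of entries.

### 3.1 Stable Polynomials

A nonzero real polynomial $q$ is *stable* if it has no zero with all coordinates in the open upper half-plane. Its partial derivatives, and its restrictions to real values of some variables, are stable or zero [18, Lemma 2.4].

Every rule $Q$ is stable. Indeed, its homogenization has no zero whose imaginary part lies in the open hyperbolicity cone [8]. This cone contains $(\epsilon,-v)$ for all $\epsilon>0$ and $v\geq0$. Now let $\epsilon\to0$ and use Hurwitz's theorem and complex conjugation.

For stable $q$, the function $R_j=\partial_jq/q$ has nonpositive imaginary part on the product of upper half-planes. Consider a real line $x+\tau v$ with $v\ge0$ on which $q\not\equiv0$. There $q$ has only real roots $\tau_l$, and
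$$R_j(x+\tau v)=c-c'\tau+\sum_l\frac{\omega_l}{\tau-\tau_l}\qquad\text{with } c',\omega_l\ge0.\tag{1}$$

**Lemma 5.** Let $\varphi(\tau,\xi)$ be stable, of total degree at most $e$ in the vector $\xi$, and positive on $\{\tau>A,\ \xi>0\}$.

(i) Every derivative $\partial_\xi^\alpha\varphi$ is identically zero or positive on this set.

(ii) Take two nonzero polynomials of the form $\partial_\xi^\alpha\varphi(\cdot,\xi)$, with any $\alpha$ and any $\xi\ge0$. Their roots are real and at most $A$. Listed in decreasing order and padded with $-\infty$, they satisfy $\tau_{n+4e}\le\tau'_n$ for all $n$.

*Proof.* (i) In the variable $\xi_j$ all roots are nonpositive, so $\partial_{\xi_j}\varphi/\varphi\ge0$. By (1), this quotient is nonincreasing in each variable. If it vanishes at one point, it therefore vanishes on an open set, and hence identically. The claim follows by induction.

(ii) Let $\xi>0$. By (1), a polynomial and its partial derivative interlace in $\tau$. So each differentiation changes the number of roots above a given point by at most one. A nonzero derivative of maximal order does not depend on $\xi$, and it is connected to $\partial^\alpha_\xi\varphi(\cdot,\xi)$ through $\varphi(\cdot,\xi)$ by at most $2e$ such steps. The case $\xi\ge0$ follows by taking limits. ∎

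### 3.2 The Scales of a Normal Vector

For the rest of Section 3 we assume the following.

- $q$ is a symmetric stable polynomial in $d$ variables, of degree at most $r$ in each.
- $\mathcal K$ is a closed, convex, permutation invariant set with $\mathcal K+\mathbb R^d_{\ge0}\subseteq\mathcal K$. The polynomial $q$ is positive in its interior and zero on its boundary.
- $s\in\partial\mathcal K$ has $s_1=0$ and $0<s_j\le4$ for $j\ne1$. Each of $2^{-1},2^{-2},\dots,2^{-L}=:\delta$ occurs among its coordinates.
- $y\ne0$ is a positive multiple of $\nabla q(s)$.

Then $y$ is an inner normal of $\mathcal K$ at $s$, so $y\geq0$. Fix an integer $m\ge1$ and put
$$Y=\sum_jy_j(s_j+\delta),\qquad A=8^m,\qquad v=s+\delta e_1,\qquad \hat s=s+2Av .$$

**Lemma 6.** Let $|J|\le m$. The point with coordinates $A\delta$ for $j\in J$ and $As_j$ for $j\notin J$ lies in $\mathcal K$.

*Proof.* Sort the coordinates of $s$ that are at least $\delta$. The first is $\delta$, and consecutive ones differ by a factor of at most $8$. Permute them so that those with index in $J$ receive the smallest values and the others keep their order. Each of the others moves up by at most $m$ places. The given point dominates this permutation of $s$. ∎

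Let $q_j(\zeta)$ be the value of $q$ at $\hat s$ with the $j$-th coordinate replaced by $(A+1)\delta+\zeta$. By Lemma 6, $q_j(\zeta)>0$ for $\zeta>-\delta$. Write its roots as $-\beta_{jl}$, where
$$\delta\le\beta_{j1}\le\dots\le\beta_{jr}\le\infty .$$

**Proposition 7.** There are numbers $\delta\le b_1\le\dots\le b_r\le4$ such that, for every $j\ne1$, each $b_l$ lies between $s_j$ and $\beta_{jl}$, and
$$y_j\le4A^2rd\,Y\max_l\frac{b_l}{(s_j+b_l)^2}.$$
Moreover, $b_1y_1\le4A^2rd\,Y$.

*Proof.* Fix any $j$, possibly $j=1$. Define $w>0$ by $w_j=(A+1)\delta$ and $w_i=2Av_i$ for $i\neq j$. Let $\Phi(\zeta)$ be the value of $\sum_iw_iR_i$ at the point defining $q_j(\zeta)$. For $\zeta=s_j$ this point is $s+w$.

The function $R_j(s+\tau w)$ has residue $y_j/\langle y,w\rangle$ at $\tau=0$. Differentiating (1) at $\tau=1$ and using $\partial_iR_j=\partial_jR_i$ gives
$$\frac{y_j}{2AY}\le\frac{y_j}{\langle y,w\rangle}\le-\Phi'(s_j).$$
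Since $\Phi\ge0$ on $[0,\infty)$, formula (1) also gives $\Phi(\zeta)=c+\sum_l\omega_l/(\zeta+\beta_{jl})$ with $c,\omega_l\ge0$.

At $\zeta=0$, Lemma 6 shows that all roots in the $i$-th variable are at distance at least $Av_i$ for $i\neq j$, and at least $\delta$ for $i=j$. Hence $\Phi(0)\le2r(d-1)+(A+1)r\le2Ard$. So $\sum_l\omega_l/\beta_{jl}\le2Ard$, and
$$y_j\le4A^2rd\,Y\max_l\frac{\beta_{jl}}{(s_j+\beta_{jl})^2}.\tag{2}$$

Next we show that $\hat s_i\le\hat s_j$ implies $\beta_{il}\ge\beta_{jl}$. By symmetry, $q_j=\varphi(\cdot,\hat s_i)$ and $q_i=\varphi(\cdot,\hat s_j)$ for one bivariate stable polynomial $\varphi$. For $\xi\ge\hat s_i$, the ordered roots of $\varphi(\cdot,\xi)$ are continuous functions of $\xi$ with values in $[-\infty,-\delta]$. Off a finite set, the finite ones are analytic. A positive derivative would give a zero of $\varphi$ with both coordinates in the upper half-plane. So the roots are nonincreasing, as claimed.

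It follows that $b_l=\max_{j\ne1}\min(s_j,\beta_{jl})$ lies between $s_j$ and $\beta_{jl}$ for all $j\ne1$. The function $\beta\mapsto\beta/(s_j+\beta)^2$ increases up to $s_j$ and decreases afterwards. Thus we may replace $\beta_{jl}$ by $b_l$ in (2).

Finally, $s_j\ge\delta$ implies $\hat s_j\ge\hat s_1$. Hence $b_1\le\beta_{11}$, and (2) for $j=1$ gives the last claim. ∎

### 3.3 Differences of Entries

For each $l<r$, Proposition 7 bounds $y_j/Y$ by a multiple of $b_l/s_j^2+1/b_{l+1}$. We now show that the second term almost cancels in differences. This is what produces the sharp exponent.

**Proposition 8.** Let $\gamma>0$, $M=\lceil30r/\gamma\rceil$ and $m=2M+2$. Suppose that $d\le7L^2$ and that $L$ is large in terms of $r$ and $\gamma$. Then for $l<r$ and $i,j\neq1$ with $2s_i\le s_j$,
$$y_i-y_j\le\delta^{-\gamma}\,Y\left(\frac{b_l}{s_i^2}+\frac{s_j}{b_{l+1}^2}\right).$$

*Proof.* Constants in $O(\cdot)$ and $\asymp$ depend on $r$ and $\gamma$. The symbol $\lesssim$ also hides a power of $L$. Put
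$$\Gamma=\delta^{-\gamma/3},\qquad u_-=\Gamma b_l,\qquad u_+=b_{l+1}/\Gamma.$$
If $s_i\le\Gamma u_-$, the claim follows from $y_i\le Y/s_i$. If $s_j\ge u_+/\Gamma$, it follows from Proposition 7. So assume $\Gamma u_-<s_i<s_j<u_+/\Gamma$.

Choose $M$ coordinates of $s$ equal to the consecutive powers of two just above $u_-$, and $M$ equal to those just below $u_+$. We call them the lower and upper *probes*. Together with $i$ and $j$ they form a set $J$ of size $m$. The plan is to move $s_i$ and $s_j$ apart, and to compensate with the probes so that $q$ hardly notices.

Let $v'$ be $v$ with the coordinates in $J$ set to zero. Let
$$\varphi(\tau,\xi)=\sum_\alpha c_\alpha(\tau)\,\xi^\alpha$$
be the value of $q$ at $s+\tau v'$ with the coordinates $h\in J$ replaced by $A\delta+\xi_h$. This polynomial is symmetric in $\xi$. By Lemma 6 it satisfies the assumptions of Lemma 5. Put $\bar\xi_h=s_h-A\delta\asymp s_h$ and $G(\tau)=\varphi(\tau,\bar\xi)=q(s+\tau v')$. Call $\alpha$ *far* if $\sum_h|\alpha_h-l|>M$.

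*Step 1: far terms are small at $\tau=2A$.* Put $\hat\xi_h=\hat s_h-A\delta\asymp\bar\xi_h$. By Lemma 5(i), the numbers $c_\alpha(2A)\hat\xi^\alpha/q(\hat s)$ form the distribution of a random vector $X$. For each $H\subseteq J$, the sum $X_H=\sum_{h\in H}X_h$ has a real-rooted generating polynomial. So it is distributed as a sum of at most $rm$ independent Bernoulli variables.

For $H=\{h\}$, their parameters are $\hat\xi_h/(\hat\xi_h+\beta_{hk}-\delta)$, $k=1,\dots,r$. Proposition 7 gives $\beta_{hk}\le b_l$ for $k\le l$ and $\beta_{hk}\ge b_{l+1}$ for $k>l$. Hence $\Pr(X_h\ne l)=O(1/\Gamma)$.

So every $X_H$ equals $l|H|$ with probability $1-O(1/\Gamma)$ and has variance $O(1/\Gamma)$. All its Bernoulli parameters are then within $O(1/\Gamma)$ of $0$ or $1$. It therefore deviates from $l|H|$ by $M/2$ or more with probability $O(\Gamma^{-M/2})$. A far $\alpha$ produces such a deviation for some $H$. Since $G(2A)\asymp q(\hat s)$, the functions
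$$F_\alpha(\tau)=c_\alpha(\tau)\,\bar\xi^\alpha/G(\tau)$$
satisfy $F_\alpha(2A)=O(\Gamma^{-M/2})$ for far $\alpha$.

*Step 2: far terms stay small down to $\tau=\delta$.* The point $s+\tau v'$ is interior to $\mathcal K$ for large $\tau$, hence for all $\tau>0$. So the roots $\tau_1\ge\tau_2\ge\cdots$ of $G$ are nonpositive.

Average the $d$ points obtained from $s$ by swapping coordinate $1$ with coordinate $h$, for $h=1,\dots,d$. This average is dominated by $s-v'/d+5e_1$, which thus lies in $\mathcal K$. So $q(s+\tau v'+5e_1)$ has no root above $-1/d$. Lemma 5(ii), applied to $q(s+\tau v'+\xi e_1)$, gives $\tau_{4r+1}\le-1/d$.

Suppose $c_\alpha\not\equiv0$, and let $\rho_1\ge\rho_2\ge\cdots$ be its roots. With $\chi(\rho)=(\tau-\rho)/(2A-\rho)$ and $0<\tau\le2A$, we have
$$F_\alpha(\tau)=F_\alpha(2A)\prod_n\chi(\rho_n)\Big/\prod_n\chi(\tau_n).$$
On $[-\infty,A]$ the function $\chi$ is nonincreasing and $|\chi|\le1$. Put $e=4rm$. For $n>e$, Lemma 5(ii) gives $\tau_{n+e}\le\rho_n\le0$, and so $0<\chi(\rho_n)\le\chi(\tau_{n+e})$.

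This leaves $2e$ factors in the denominator. The first $4r$ are at least $\tau/(2A)$, and the others are at least $1/(3Ad)$. For far $\alpha$ and $\delta\le\tau\le2A$ we obtain
$$|F_\alpha(\tau)|\lesssim\Gamma^{-M/2}\delta^{-4r}\le\delta.\tag{3}$$

*Step 3: the perturbation.* Write $\pi(z)=\prod_{h\in J}(z+\bar\xi_h)=\pi_1(z)+\pi_2(z)$, where $\pi_2$ collects the powers $z^0,\dots,z^M$. For a small constant $\theta>0$, define $\xi'$ by
$$\prod_{h\in J}(z+\xi'_h)=\pi_1+(1-\theta)\pi_2=\pi-\theta\pi_2=(1-\theta)\pi+\theta\pi_1 .$$
Consecutive $\bar\xi_h$ differ by a factor of at least $2$. For $|x-\bar\xi_h|\le\bar\xi_h/4$ we therefore have $|\pi(-x)|\asymp\pi(\bar\xi_h)\,|x-\bar\xi_h|/\bar\xi_h$, while $|\pi_k(-x)|=O(\pi_k(\bar\xi_h))$. By a sign change, each of these disjoint intervals contains one $\xi_h'$. The displacement $\Delta_h=\xi'_h-\bar\xi_h$ satisfies
$$|\Delta_h|/\bar\xi_h=O\bigl(\min(\pi_1(\bar\xi_h),\pi_2(\bar\xi_h))/\pi(\bar\xi_h)\bigr).$$
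The coefficient of $z^{m-n}$ in $\pi$ is comparable to the product of the $n$ largest $\bar\xi_h$. Hence
$$\frac{|\Delta_h|}{s_h}=O\Bigl(\frac{s_is_j}{u_+^2}\Bigr)\ \text{ for upper probes},\qquad\frac{|\Delta_h|}{s_h}=O\Bigl(\frac{u_-}{s_i}\Bigr)\ \text{ for lower probes}.\tag{4}$$
The sum of the roots is unchanged, so
$$|\Delta_i+\Delta_j|=O(s_is_j/u_++u_-^2/s_i)=O(s_i/\Gamma).\tag{5}$$
Their product is multiplied by $1-\theta$. With $\varrho=\Delta_i/\bar\xi_i\in[-\frac14,\frac14]$, this gives
$$(1+\varrho)(1-\varrho\,\bar\xi_i/\bar\xi_j)=1-\theta+O(1/\Gamma).$$
The left side is at least $\min(1,1+\varrho)$. So $\Delta_i\le-\theta\bar\xi_i/2$.

*Step 4: conclusion.* By Newton's identities, $\bar\xi$ and $\xi'$ have the same power sums with exponents $\pm1,\dots,\pm M$. The sum of the terms of $\varphi$ that are not far equals $\prod_h\xi_h^{\,l}$ times a symmetric Laurent polynomial whose exponent vectors have $\ell_1$-norm at most $M$. Such a Laurent polynomial is a polynomial in these power sums. Together with (3), this yields
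$$\varphi(\tau,\xi')=\bigl((1-\theta)^l+o(1)\bigr)G(\tau)>0\qquad\text{for }\delta\le\tau\le2A.$$
The corresponding point is interior to $\mathcal K$ for $\tau=2A$, and therefore also for $\tau=\delta$. As $y$ is an inner normal, $\sum_{h\in J}y_h\Delta_h\ge-\delta Y$. Thus
$$(y_i-y_j)|\Delta_i|\le\delta Y+y_j|\Delta_i+\Delta_j|+\sum_{\text{probes}}y_h|\Delta_h|.$$
We have $y_hs_h\le Y$ for all $h$, and $y_j\lesssim Y(b_l/s_j^2+1/b_{l+1})$. By (4) and (5), the right side is $\lesssim Y(s_is_j/u_+^2+u_-/s_i)$. Dividing by $|\Delta_i|\asymp s_i$ gives
$$y_i-y_j\lesssim\Gamma^2\,Y\bigl(b_l/s_i^2+s_j/b_{l+1}^2\bigr),$$
which implies the claim for large $L$. ∎

## 4 A Linear Program That Is Hard for Every Rule

### 4.1 The Construction

Fix integers $3\le n\le L$, and assume $r\le L$. Put $S_g=2^{-g}$ for $g=1,\dots,L$ and $\delta=2^{-L}$. Let $\Pi$ be the power of two in $[L^{20},2L^{20})$. Its only role is to absorb polynomial factors.

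The variables are $z$, $u$ and $w_{g,i}$ for $1\le g\le L$ and $1\le i\le n$. We write $w_{g,0}=u$. *Block $g$* consists of the following $6n+2$ linear forms $\ell$:
$$0,\qquad u,\qquad w_{g,i}+2w_{g,i-1},\qquad w_{g,i}-2w_{g,i-1},\qquad-\tfrac12w_{g,i}\ \text{ (four copies)}.$$
The forms of a block sum to $u$. The constraints $\lambda_j\le1$ are given by
$$\lambda_1=z,\qquad\lambda_2=-z,\qquad\lambda_j=z-S_g(z-\ell_j)\quad\text{for each form $\ell_j$ of each block $g$}.$$
Their number is $d\le7L^2$, and $p_1=\prod_j(1-\lambda_j)$. The objective is
$$f=z+\mu u+\mu'\sum_{g,i}c_iw_{g,i},\qquad\mu=\frac\delta{100d},\quad\mu'=\frac\mu{8nL},\quad c_i=(n+1-i)4^{-i}.$$
Note that $\mu'\sum_{g,i}c_i\le\mu/24$. The Euclidean coordinates are
$$\tfrac18\bigl(z,\ u,\ (\rho_gw_{g,i})_{g,i}\bigr),\qquad\rho_g=\frac{S_g}{2^n\Pi}.$$

On $P$ we have $|z|\le1$ and $S_g\ell_j\le2$. This gives $|S_gw_{g,i}|\le4$, $|u|\le6$ and $\lambda_j\ge-13$. Each $\lambda_j$ has norm at most $2^{n+6}\Pi$. Hence
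$$(2^{n+6}\Pi)^{-1}B\subseteq P\subseteq B,\qquad-P\subseteq13P.\tag{6}$$

### 4.2 The Multipliers Along the Path

Fix any homotopy of order $r$. We study its path inside the cone
$$U=\{x\ne0:\ u\ge z/4\ \text{ and }\ \ell_j\le2z\text{ for all forms }\ell_j\}.$$
On $U$ we have $z>0$. Suppose that $t>0$ and $a_t\in U$. Let $x$ be the multiple of $a_t$ with $z=1$, and put $s_j=1-\lambda_j(x)$.

The eigenvalues of $\hat p_t$ are $t\lambda_j$ and $\pm(1-t)\|\cdot\|$. By the chain rule, the Lagrange condition reads
$$f(h)=\sum_{j=1}^dy_j\lambda_j(h)+64\,y_0\langle x,h\rangle\qquad\text{for all }h.\tag{7}$$
Here $y_1,\dots,y_d$ are a common positive multiple of the first $d$ entries of the outer normal $-\nabla Q_t$. The number $y_0$ is a positive multiple of the difference of its last two entries.

The set $\mathcal R(Q_t)$ is convex, symmetric and closed under decreasing coordinates. So this normal is nonnegative, and its entries are ordered like the eigenvalues. Hence $y_0,\dots,y_d\ge0$, and $s_i\le s_j$ implies $y_i\ge y_j$.

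**Lemma 9.** At $x$ we have $\ell_j<1$ for all forms. Moreover, $y_0\le48\mu$, $y_1\ge1/(2d)$ and $Y:=\sum_{j\ge1}y_j(s_j+\delta)\le5\delta$.

*Proof.* Let $y_g^*$ be the multiplier of the form $0$ in block $g$. Apply (7) to the vector $h$ obtained from $x$ by setting $z=0$. Since $u,w_{g,i}\le2$, we get
$$3\mu\ge f(h)\ge\sum_gS_g\Bigl(y_g^*u+\sum_{j\in\text{block }g}(y_j-y_g^*)\ell_j\Bigr)+y_0u^2.$$
Every term on the right is nonnegative, and $u\ge1/4$. Hence
$$y_0\le48\mu,\qquad S_gy^*_g\le12\mu,\qquad S_g(y_j-y_g^*)\ell_j\le3\mu.$$
The $z$-direction in (7) gives $1\le y_0+\sum_{j\geq1}y_j$, so $\max_{j\ge1}y_j\ge1/(2d)$.

If some $\ell_j\ge1$, then this maximum is attained at such an index. That gives $\delta/(2d)\le S_gy_j\le15\mu$, which is false. So all $\ell_j<1$, and the maximum is $y_1$. It follows that $-2<w_{g,i}<1$ and that $0<s_j<7S_g$ in block $g$.

If $s_j\ge\delta$, choose $g$ with $S_g\le s_j\le8S_g$. Then $y_js_j\le8S_gy_g^*\le\delta/d$. Therefore $\sum y_js_j\le\delta+\delta\sum y_j$. Taking $h=x$ in (7) gives $\sum y_j(1-s_j)\le1+3\mu$. Together these yield $\sum y_j\le2$ and $Y\le5\delta$. ∎

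We are now in the setting of Section 3.2. To see this, fix the two eigenvalues of the ball and regard $Q_t$ as a polynomial $q$ in the slacks $s$. Let $\mathcal K$ be the corresponding slice of $\mathcal R(Q_t)$. Since $y\neq0$, the polynomial $q$ is nonzero and hence stable. If $q$ vanished at an interior point of $\mathcal K$, then convexity would put all of $\mathcal K$ in the boundary of $\mathcal R(Q_t)$, forcing $q\equiv0$.

Call block $g$ *free* at time $t$ if $S_g\ge2^n\Pi^2\delta$ and there is a number $y^\circ$ with
$$0\le y_j-y^\circ\le\frac{\delta\,S_g}{4^n\,\Pi\,s_j^2}\qquad\text{for all $j$ in block $g$}.$$

**Lemma 10.** Under either of the following conditions, some block is free whenever $t>0$ and $a_t\in U$.

(i) $2^L\ge(2^n\Pi^3)^{4r-2}$. If $r=1$, then block $1$ is free.

(ii) $2^L\ge(2^n\delta^{-3\gamma})^{3r-1}$, where $\gamma>0$ and $L$ is large in terms of $r$ and $\gamma$.

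*Proof.* Take $m=1$ in case (i), and $m$ from Proposition 8 in case (ii). In both cases, Proposition 7 and Lemma 9 give
$$b_1\le\Pi\delta,\qquad y_j\le\Pi\delta\max_l\frac{b_l}{(s_j+b_l)^2}\quad(j\neq1).$$
Let $W\ge4^n\Pi^3$. Since $s_j<7S_g$ in block $g$, this block is free with $y^\circ=0$ if $S_g\ge W\delta$ and no $b_l$ lies in $(S_g/W,S_gW)$. In particular, block $1$ is free if $b_r\le1/(2W)$. So assume $b_r>1/(2W)$.

(i) Take $W=4^n\Pi^3$. If $b_{l+1}\ge16W^2b_l$ for some $l$, then a block with $S_g\in[Wb_l,2Wb_l]$ is free. Otherwise $1/(2W)<(16W^2)^{r-1}\Pi\delta$, contrary to the hypothesis.

(ii) Take $W=4^n\delta^{-3\gamma}$. Suppose that $b_{l+1}\ge2W^{3/2}b_l$ for some $l$. Choose $S_g\in[Wb_l,2Wb_l]$, so that $S_g\le b_{l+1}/\sqrt W\le1/32$. Let $y^\circ=y^*_{g-4}$, which belongs to the slack $16S_g$. For $j$ in block $g$, Proposition 8 gives
$$0\le y_j-y^\circ\le\frac{5\delta^{1-\gamma}}W\Bigl(\frac{S_g}{s_j^2}+\frac{16}{S_g}\Bigr).$$
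So block $g$ is free for large $L$. If there is no such $l$, then $1/(2W)<(2W^{3/2})^{r-1}\Pi\delta$, again contrary to the hypothesis. ∎

### 4.3 Oscillation of the Path

Let $T(v)=1-2|v|$ be the tent map. It maps $[-1,1]$ onto itself.

**Lemma 11.** If block $g$ is free, then $|w_{g,n}-T^n(u)|\le1/(2L)$ at $x$.

*Proof.* Drop the index $g$, and put $\theta=4^{-n}/(4nL)^2$. For the forms $w_i\pm2w_{i-1}$ and $-w_i/2$, denote the numbers $S_g(y_j-y^\circ)/\mu'$ by $\alpha_i^\pm$ and $\alpha_i^0$. Since the block is free, each of them lies in $[0,\theta/(1-\ell_j)^2]$. Put $\alpha_i=\alpha_i^++\alpha_i^-$ and $\alpha^\pm_{n+1}=0$.

The coefficients of $w_i$ in the block sum to zero, so $y^\circ$ cancels in the $w_i$-direction of (7). We get
$$\alpha_i=c_i-2\alpha_{i+1}^++2\alpha_{i+1}^-+2\alpha_i^0+\epsilon_i,\qquad|\epsilon_i|=\frac{y_0\rho_g^2|w_i|}{\mu'}\le\frac{4^{-n}}4.\tag{8}$$
The smaller of the two numbers $1-w_i\mp2w_{i-1}$ is $T(w_{i-1})-w_i>0$. Therefore
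$$\alpha_i\ge4^{-i}/2\quad\Longrightarrow\quad T(w_{i-1})-w_i\le2^{i+1}\sqrt\theta.\tag{9}$$
Since $T$ is $2$-Lipschitz, errors of this size accumulate to at most $n2^{n+1}\sqrt\theta=1/(2L)$.

We first show that all $w_i\ge-3/2$. Suppose that $i_0$ is the first index with $w_{i_0}<-1$. Then $w_i<-1$ for all $i\ge i_0$. For these $i$ we have $\alpha^+_{i+1}\le\theta$, and (8) gives $\alpha_i\ge4^{-i}/2$. By (9), these $w_i$ are within $1/(2L)$ of the orbit of $w_{i_0-1}\in[-1,1]$. This proves the claim.

Consequently $\alpha_i^0\le16\theta$, and (8) gives $|\alpha_i-c_i|\le2\alpha_{i+1}+4^{-n}/2$. Since $4c_{i+1}=c_i-4^{-i}$, downward induction yields $4^{-i}/2\le\alpha_i\le2c_i$ for all $i$. Now (9) applies at every level. ∎

**Lemma 12.** Under either condition of Lemma 10, the $\varepsilon$-cost is at least $2^{n-3}/L^2$ for every $\varepsilon\le\delta/\Pi$.

*Proof.* Let $t^*$ be $\varepsilon$-final. We first locate $a_{t^*}$. The point with $z=u=1$ and $w_{g,i}=-1$ for $i\geq1$ is feasible, so $f^*\ge1+\frac{23}{24}\mu$. Hence the multiple of $a_{t^*}$ on $\partial P$ has $f\ge1+\frac{11}{12}\mu$.

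At this point, put $Z=z+(1-z)/\delta$. Feasibility gives $\ell_j\le Z$, so $u,w_{g,i}\le Z$ and
$$1-z+\tfrac{11}{12}\mu\le\mu\bigl(u+\tfrac1{24}Z\bigr)\le\tfrac{25}{24}\mu Z.$$
This implies $1-z\le\mu/4$, then $Z\le1.01$, and then $u\ge1/2$. So $a_{t^*}\in U$, with $u/z\ge1/2$.

On the other hand, $u/z=\mu$ at $a_0$, so $a_0\notin U$. Follow the path backwards from $t^*$. By Lemma 9, it can leave $U$ only where $u/z=1/4$. So there is a time interval on which $a_t\in U$ and $u/z$ runs from $1/4$ to $1/2$. For each value of $u/z$ we consider the first time in this interval at which it is attained.

The interval $[\frac14,\frac12]$ consists of $2^{n-3}$ subintervals that $T^n$ maps affinely onto $[-1,1]$. In each of them, take the $L+1$ points where $T^n=-1+2k/L$, $k=0,\dots,L$. At two of the corresponding times, the same block $g$ is free. By Lemma 11, one of the $L^2$ linear forms
$$w_{g,n}-\Bigl(-1+\frac{2k+1}L\Bigr)z,\qquad 1\le g\le L,\quad 0\le k<L,$$
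has opposite signs at these two times, with absolute value at least $z/(2L)$.

Since $P\subseteq C_t$, we have $1\le f(a_t)\le(1+3\mu)z$, so $z\ge1/2$. The form has norm at most $16/\rho_g$. So both points are at distance at least $\rho_g/(64L)\ge\Pi\delta/(64L)>\varepsilon$ from its kernel. Every curve within $\varepsilon$ of the path therefore has the same sign change.

Along a curve of size $\mathsf s$, each linear form changes sign fewer than $\mathsf s$ times. Hence $L^2\mathsf s\ge2^{n-3}$. ∎

We can now state the main result.

**Theorem 13.** Let $r\ge1$ and $0<\varepsilon\le1/2$. For each of the following bounds there is a linear program on which every homotopy of order $r$ has at least that $\varepsilon$-cost:

(i) $c\,\varepsilon^{-1/(4r-2)}/\log^C(1/\varepsilon)$, with absolute constants $c,C>0$;

(ii) $\varepsilon^{-1/(3r-1)+\gamma}$, provided that $\gamma>0$ and $\varepsilon$ is small in terms of $r$ and $\gamma$.

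The program has $O(\log^2(1/\varepsilon))$ variables and constraints, and rational coefficients with $O(\log(1/\varepsilon))$ bits. It satisfies $\varepsilon B\subseteq P\subseteq B$ and $-P\subseteq13P$.

*Proof.* Take the largest $L$ with $2^L\Pi\le1/\varepsilon$. For (i), take the largest $n$ allowed by Lemma 10(i). If no $n\ge3$ is allowed, then the bound is at most $1$ for suitable $c$ and $C$, and $P=[-1,1]$ will do. For (ii), we may assume $\gamma<1/(3r-1)$. Take the largest $n$ allowed by Lemma 10(ii), with $\gamma/4$ in place of $\gamma$. Now apply Lemma 12 and (6). ∎

**Corollary 14.** For large $n$ there is a linear program with $n+2$ variables, $12n+2$ constraints and $O(n)$-bit coefficients, together with a hyperplane, such that the following holds. The path of every homotopy of order one crosses the hyperplane at least $2^{n-3}$ times before any $2^{-4n}$-final time. This includes the homotopy of [13], for every $k$ and every schedule $\eta(t)$ that give a continuous path with $\nabla p_t(a_t)\ne0$.

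*Proof.* Take $L=3n$. Delete the variables $w_{g,i}$ with $g\ge2$ and $i\geq1$, together with the forms containing them. All proofs above remain valid, because block $1$ is always free by Lemma 10(i). By Lemma 11, $w_{1,n}$ changes sign on each of the $2^{n-3}$ subintervals in the proof of Lemma 12. ∎

## 5 A Homotopy with the Optimal Exponent

Proposition 8 suggests how the $r$ scales should be placed. For $\eta=1-t$, put
$$\Lambda=\eta^{-1/(3r-1)},\qquad b_l=\eta\Lambda^{3(l-1)},\qquad\Theta=2rD.$$
Thus $b_1=\eta$ and $b_r=\Lambda^{-2}$. Define
$$\Psi(\lambda)=\sum_{l=1}^r\sum_{j=1}^D\frac{b_l}{1+b_l-\lambda_j},\qquad Q_t(\lambda)=(\Theta-\Psi(\lambda))\prod_{l,j}(1+b_l-\lambda_j).\tag{10}$$
Then $Q_t/\Theta$ is the determinant of $\operatorname{diag}(1+b_l-\lambda_j)-vv^{\mathsf T}/\Theta$, where $v_{lj}=\sqrt{b_l}$. This matrix is positive definite at $\lambda=0$. So $Q_t$ is a real zero polynomial with
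$$\mathcal R(Q_t)=\{\lambda:\ \lambda_{\max}<1+\eta,\ \Psi(\lambda)\le\Theta\}.$$
On $(-\infty,1]^D$ we have $\Psi\le\Theta/2$, so $Q_t$ is a rule of order $r$. It depends only on $r$, $d$ and $t$.

Assume that $\kappa^{-1}B\subseteq P\subseteq B$ and $-P\subseteq\sigma P$. Then
$$P\subseteq C_t\subseteq(1+\eta)\mathcal R(\hat p_t)\subseteq4B.\tag{11}$$
Let $\Psi_t(x)$ be $\Psi$ evaluated at the eigenvalues of $\hat p_t$. In this section, $K$ denotes quantities bounded by a fixed power of $2rd\sigma$. Its value may change from one occurrence to the next.

We use the Helton–Vinnikov theorem [12]: a bivariate real zero polynomial of degree at most $e$, with value $1$ at the origin, equals $\det(I-\zeta_1X-\zeta_2V)$ for real symmetric matrices $X,V$ of size $e$. For $x\in C_t$ and $h\in\mathbb R^N$, apply it to the two factors of $\hat p_t(\zeta_1x+\zeta_2h)$. This gives block diagonal matrices $X$ and $V$. Put
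$$M_l=(1+b_l)I-X,\qquad E_l=M_l^{-1/2}VM_l^{-1/2}.$$
Then $\Psi_t(x+\zeta h)=\sum_lb_l\operatorname{tr}(M_l-\zeta V)^{-1}$, and
$$\|h\|_x^2:=\tfrac12\nabla^2\Psi_t(x)[h,h]=\sum_lb_l\operatorname{tr}(M_l^{-1}E_l^2).$$

**Lemma 15.** In the operator norm, $\|E_l\|\le K\Lambda\|h\|_x$ for all $l$. Moreover, $\|h\|\le4\|E_1\|$.

*Proof.* Diagonalize $X$. The eigenvalues $m_i$ of $M_1$ lie in $[\eta/\Theta,\,2+2\sigma]$, and those of $M_l$ are at most $m_i+b_l$. Hence
$$\|h\|_x^2\ge\sum_{m_i\le m_j}\sum_l\frac{b_lV_{ij}^2}{(m_i+b_l)^2(m_j+b_l)}\ge\sum_{m_i\le m_j}\frac{V_{ij}^2}{m_im_j}\sum_l\frac{b_lm_i^2}{(m_i+b_l)^3}.$$
The $l$-th term of the inner sum is at least $\frac18\min(m_i^2/b_l^2,\ b_l/m_i)$. This is at least $1/(8\Lambda^2)$ for $m_i\in[b_l/\Lambda,b_l\Lambda^2]$, and these intervals cover $[\eta,1]$. Outside $[\eta,1]$ we lose at most a factor $\Theta^2$ or $2+2\sigma$. So $\operatorname{tr}E_1^2\le K\Lambda^2\|h\|_x^2$. Since $M_l\succeq M_1$, we also have $\|E_l\|\le\|E_1\|$.

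If $\|E_1\|\le1$, then $x\pm h\in(1+\eta)\mathcal R(\hat p_t)\subseteq4B$. This gives the second claim. ∎

In particular, $\nabla^2\Psi_t$ is positive definite on $C_t$. So the maximizer $a_t$ is unique, and on $\partial C_t$ the polynomial $p_t$ has nonzero gradient and is strictly quasi-concave. Continuity of $a_t$ is part of the next proof.

**Theorem 16.** Let $p_1$ be a real zero polynomial of degree $d$ with $\kappa^{-1}B\subseteq P\subseteq B$ and $-P\subseteq\sigma P$. For every linear $f\neq0$ and every $0<\varepsilon\le1/2$, the homotopy given by (10) has $\varepsilon$-cost at most
$$(2rd\sigma)^{O(1)}\;\varepsilon^{-1/(3r-1)}\,\log^2(\kappa/\varepsilon).$$

*Proof.* Use $\log(t/(1-t))$ as the time variable. Fix $t\in(0,1)$ and $x=a_t$, and let $\tau$ be an increment of the new time. We show that the path extends holomorphically to $|\tau|\le1/(K\Lambda)$.

*Step 1: dependence on time.* The function $\Psi_t$ is a sum of $2r$ terms, one for each $l$ and each factor of $\hat p_t$. Consider one term. Let $c\in\{1-t,t\}$ be the scaling in its factor, and let $\lambda_j$ be the eigenvalues of that factor at time $t$. Put $m_*=\min_j(1+b_l-\lambda_j(x))\ge b_l/\Theta$. After the increment $\tau$, the term at $x+h$ equals
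$$\omega(\tau)\sum_j\frac{b_l}{1+b_l+m_*\vartheta(\tau)-\lambda_j(x+h)},\tag{12}$$
where
$$\omega(\tau)=\frac{b_l(\tau)\,c}{b_l\,c(\tau)},\qquad m_*\vartheta(\tau)=(1+b_l(\tau))\frac c{c(\tau)}-(1+b_l).$$
For complex $|\tau|\le1$, the quantities $1-t$ and $b_l$ change by a factor $e^{O(|\tau|)}$, and $t$ changes by a factor $e^{O(\eta|\tau|)}$.

For $c=t$ this gives $m_*\vartheta=O(b_l|\tau|)$. For $c=1-t$ it gives $m_*\vartheta=O(|\tau|)$, and here $m_*\ge\max(\eta/\Theta,1-4\eta)\ge1/(8\Theta)$. So in both cases $\omega=O(1)$ and $\vartheta=O(\Theta|\tau|)$.

*Step 2: derivative bounds.* Regard the sum in (12) as a rational function of $(\vartheta,h)$, and put $R^2=\vartheta^2+\|h\|_x^2$. For real arguments, its Taylor term of degree $\nu$ is $b_l\operatorname{tr}(M^{-1}E^\nu)$. Here $M$ and $V$ are the relevant blocks, and $E=M^{-1/2}(V-m_*\vartheta I)M^{-1/2}$. We have
$$b_l\operatorname{tr}M^{-1}\le\Theta,\qquad b_l\operatorname{tr}(M^{-1}E^2)\le KR^2,\qquad\|E\|\le K\Lambda R,$$
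the last by Lemma 15. So the linear term is at most $KR$ in absolute value, and the term of degree $\nu\ge2$ is at most $KR^2(K\Lambda R)^{\nu-2}$.

Passing to complex arguments costs at most a factor $2^\nu$. Indeed, for a form $H$ of degree $\nu$, the number $2^{-\nu}H(v+iw)$ is a Fourier coefficient of $H(v\cos\phi+w\sin\phi)$.

Let $F(h,\tau)$ be the sum of all terms (12). By Step 1 and Cauchy's estimates, $F$ is holomorphic on a ball of radius $1/(K\Lambda)$, where $h$ is measured in $\|\cdot\|_x$. On this ball, its first two derivatives are bounded by $K$ and its third by $K\Lambda$.

*Step 3: the Lagrange system.* Use coordinates that are orthonormal for $\|\cdot\|_x$, and put $\mathbf g=\nabla_hF(0,0)$. We claim that $\mathbf g$ has norm at least $1/K$. Take $h=\eta x/(1+\eta)$. Then $\Psi_t(x-h)\le\Theta/2$ by (11), so convexity gives $\langle\mathbf g,h\rangle\ge\Theta/2$. Also $\|E_l\|\le\Theta$ for this $h$, so $\|h\|_x^2\le\Theta^3$. The claim follows.

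Now consider the system
$$\mathcal L(h,\nu,\tau)=\bigl(\nabla_hF-(1+\nu)\mathbf g,\ F-\Theta\bigr)=0 .$$
Its Jacobian in $(h,\nu)$ at the origin is
$$\mathcal J=\begin{pmatrix}2I&-\mathbf g\\ \mathbf g^{\mathsf T}&0\end{pmatrix},\qquad\|\mathcal J^{-1}\|\le K.$$
By Step 2, the map $(h,\nu)\mapsto(h,\nu)-\mathcal J^{-1}\mathcal L$ contracts a complex ball of radius $1/(K\Lambda)$ into itself whenever $|\tau|\le1/(K'\Lambda)$. Here $K'$ is a larger quantity of the same kind.

The fixed point is holomorphic in $\tau$, and $\|h\|=O(1)$ by Lemma 15. For real $\tau$ it is real, all matrices in (12) stay positive definite, and $1+\nu>0$. So $x+h$ satisfies the optimality conditions of the convex problem and is the point of the path. On half of this disc, a Taylor polynomial of degree $O(\log(1/\varepsilon))$ therefore has error at most $\varepsilon$.

*Step 4: the two ends.* At $t=0$ we have $\Psi_0=r\bigl(4/(4-\|x\|^2)+d/2\bigr)$. So $C_0$ is a ball of radius $R_0\in[\sqrt3,\,2-1/K]$. For $t\le1/(K\kappa)$ and $\|x\|\le(R_0+2)/2$, we have $|\Psi_t-\Psi_0|\le K\kappa t$. Thus $C_t$ lies between the balls of radii $R_0\pm K\kappa t$, which gives $\|a_t-a_0\|\le K\sqrt{\kappa t}$. One constant piece therefore covers all $t\le\varepsilon^2/(K\kappa)$.

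By (11), the time $t=1-\varepsilon/2$ is $\varepsilon$-final. Between these two ends, the new time ranges over an interval of length $O(\log(K\kappa/\varepsilon))$, and $\Lambda\le(2/\varepsilon)^{1/(3r-1)}$. Covering this interval by the pieces from Step 3 proves the bound. ∎

## 6 Conclusion and Open Questions

No choice of smoothing parameters makes the path of [13] polynomially short, even for linear programs (Corollary 14). A nonlinear rule helps, but only at a price in degree. For fixed order $r$, the optimal exponent of $1/\varepsilon$ is $1/(3r-1)$, by Theorems 13(ii) and 16. By Theorem 13(i), polylogarithmic cost requires order $\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$, and Theorem 16 shows that this order suffices under its assumptions.

These results concern the size of curves that follow the path. The lower bounds do not apply to algorithms that leave it, and the upper bound does not count arithmetic operations. Three questions remain:

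- Can a real zero homotopy whose degree is a bounded multiple of $d$ have polylogarithmic cost if it treats the constraints asymmetrically or moves the base point?
- Can the factor $\varepsilon^{\gamma}$ in Theorem 13(ii) be replaced by a power of $\log(1/\varepsilon)$, as it can for $r=1$?
- Does the operator $\mathcal F_\eta^k$ itself attain the exponent $1/2$ for a suitable schedule?
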